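# A short proof of convergence for Gaussian mixture propagation through trained neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy input can be propagated through a trained network by splitting its Gaussian law into narrow components and matching the first two moments of each component's image. Monchot et al. (2023) bound the 2-Wasserstein error of this scheme as the number of splits grows. We give a short proof of their guarantee that follows a single number, the sum of the principal standard deviations of a component. The decrease of this number pays for each split, and what remains of it bounds every other error. The argument gives the published bound, a smaller constant, the exact limit of the splitting criterion and a geometric rate. Two supporting statements of the original paper are false as printed, and we give counterexamples and corrected versions.

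## 1. Introduction

When the input of a fixed network comes from a measurement, the prediction is a random variable. Its law is often skewed or multimodal, and sampling it is expensive. The WGMprop method of Monchot et al. (2023) approximates this law by a Gaussian mixture, obtained by splitting the input repeatedly along its direction of largest variance. Each split makes the components easier to propagate, but it also perturbs the input law. The main theorem of that paper (Propositions 3.3 and 3.4, leading to Corollary 3.5) states that the output error is asymptotically at most an explicit multiple of the error of one univariate split.

The original proof treats two questions separately. To sum the perturbations, it tracks the order in which the eigenvalues are split, through a transient phase and then an induction over cycles. To show that the propagation errors vanish, it estimates in turn a difference of means, a Taylor remainder, a matrix trace term and two covariances.

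We answer both questions with the sum $T$ of the square roots of the eigenvalues of a component. A split multiplies the largest standard deviation $\tau$ by a fixed factor $\sigma<1$. Its cost is at most a constant times $\tau$, and it lowers $T$ by exactly $(1-\sigma)\tau$. Hence the costs telescope and $T$ decays geometrically. Moreover, the true, linearized and moment-matched images of a component all lie within a multiple of $T$ of one point, so they are close to each other.

Section 3 states the results, and Appendix A contains their complete proof. Section 4 and Appendix B serve only to justify our corrections to the printed statements.

## 2. Related Work: Guarantees for the propagation of mixtures

**Propagation by Gaussian splitting.** Approximating a law by narrow Gaussians goes back to Sorenson & Alspach (1971). DeMars et al. (2013) split along eigenvectors using a univariate library, and Zhang & Shin (2021) apply splitting to neural networks. The scheme, the criterion and the theorem studied here are due to Monchot et al. (2023), whose proof is the only one we know. We keep their decomposition into a splitting error and a propagation error, and their idea of coupling along the split direction only. We replace their convergence analysis, namely Lemma D.3 and Equations (40)–(46). None of their results is used.

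**Wasserstein bounds for mixtures.** Coupling mixtures component by component is standard (Villani, 2009, Theorem 4.8; Delon & Desolneux, 2020). Delon & Desolneux (2020, Section 4.5) also compare Gaussian components with point masses, at a cost given by the traces of the covariances. Our estimate of the propagation error applies that device at the output of the network. Figueiredo et al. (2025) obtain Wasserstein guarantees for a different scheme, which propagates a quantization of the input.

**Potential functions.** Charging the cost of each step to the decrease of a potential is a classical technique, familiar from amortized analysis (Tarjan, 1985). Our contribution is to observe that $T$ is such a potential for Gaussian splitting, and that it controls the propagation error as well.

## 3. Proposed Analysis

Sections 3.1 and 3.2 fix the notation and describe the scheme. Section 3.3 introduces the criterion and states the guarantees.

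### 3.1. Framework

Let $f:\mathbb R^d\to\mathbb R^{d'}$ be $L$-Lipschitz for the Euclidean norms. Let $X$ be a Gaussian vector whose covariance has non-zero eigenvalues $\lambda_1\ge\dots\ge\lambda_R$, with $R\ge1$, and let $Y=f(X)$. We write $\|U\|_{L^2}=(\mathbb E\|U\|^2)^{1/2}$, and $W_p(U,U')$ for the $p$-Wasserstein distance between the laws of $U$ and $U'$.

A *splitting library* consists of a number $\sigma\in(0,1)$ and a real random variable $\beta$ taking finitely many values. With $Z\sim\mathcal N(0,1)$ independent of $\beta$, its error is

$$\epsilon=W_2(Z,\ \beta+\sigma Z).$$

Our $L,\sigma,\epsilon$ are the $L_{2,2},\tilde\sigma,\epsilon_{0,1}$ of Monchot et al. (2023), and $\beta$ takes their values $\tilde\beta_i$ with probabilities $\tilde w_i$.

### 3.2. Splitting and moment matching

Consider a Gaussian law whose covariance has largest eigenvalue $\tau^2$, with unit eigenvector $\nu$. Ties may be broken arbitrarily. It is the law of $V+\tau Z\nu$, where $V$ is a Gaussian vector independent of $(Z,\beta)$. A *split* is the replacement

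$$V+\tau Z\nu\quad\longrightarrow\quad V+\tau(\beta+\sigma Z)\nu. \tag{1}$$

The result is a Gaussian mixture with one component per value of $\beta$. In each component, the eigenvalue $\tau^2$ has become $\sigma^2\tau^2$ and the other eigenvalues are unchanged.

Starting from $\hat X^{[0]}=X$, we obtain $\hat X^{[s+1]}$ by splitting every component of $\hat X^{[s]}$. All components of $\hat X^{[s]}$ have the same eigenvalues. We denote the largest by $\tau_s^2$ (written $\lambda_\infty^{[s]}$ in the original paper).

For fixed $s$, let $X_i$ follow the $i$-th component of $\hat X^{[s]}$, with weight $w_i$ and mean $\mu_i$. Let $\tilde Y_i$ be Gaussian with the same mean and covariance as $f(X_i)$. The output $\tilde Y^{[s]}$ of the method is the mixture of the $\tilde Y_i$ with weights $w_i$.

### 3.3. The Wasserstein criterion and its limit

#### 3.3.1. The Wasserstein metric

For $p\in\{1,2\}$, $W_p^p$ is the minimum of $\mathbb E\|U-U'\|^p$ over all couplings of the two laws. The function $W_p$ is a metric, and $W_1\le W_2$ (Villani, 2009, Chapter 6). The image of a coupling is a coupling of the images, and a mixture of couplings is a coupling of the mixtures. Therefore

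$$W_p(f(U),f(U'))\le L\,W_p(U,U'), \tag{2}$$

$$W_p^p\Big(\sum_i w_iP_i,\ \sum_i w_iQ_i\Big)\le\sum_i w_i\,W_p^p(P_i,Q_i). \tag{3}$$

#### 3.3.2. Upper bound criterion

Let $\bar f_i(x)=f(\mu_i)+A_i(x-\mu_i)$ be the linearization of $f$ at $\mu_i$. As in Remark D.4 of Monchot et al. (2023), we only assume that the operator norms of the $A_i$ are at most some $J$ independent of $i$ and $s$. For true Jacobians one can take $J=L$. Define the local errors

$$a_i=\|f(X_i)-\bar f_i(X_i)\|_{L^2},\qquad b_i=W_2(\bar f_i(X_i),\tilde Y_i),$$

and, for $p\in\{1,2\}$, the criterion

$$B_{s,p}=L\epsilon\sum_{k=0}^{s}\tau_k+\Big(\sum_i w_i(a_i+b_i)^p\Big)^{1/p}. \tag{4}$$

The criterion $B_s$ of the original paper is $B_{s,1}$. There, $b_i$ is written out with the formula of Dowson & Landau (1982),

$$W_2^2\big(\mathcal N(m,\Sigma),\mathcal N(m',\Sigma')\big)=\|m-m'\|^2+\operatorname{Tr}\big(\Sigma+\Sigma'-2(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\big),$$

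which Appendix A does not need.

**Proposition 3.1.** *For every $s\ge0$ and $p\in\{1,2\}$,*

$$W_p(Y,\tilde Y^{[s]})\le B_{s,p}.$$

Appendix A.1 gives the proof.

Proposition 3.3 of Monchot et al. (2023) asserts $W_2\le B_{s,1}$, which is false in general (Section 4.1). Proposition 3.1 repairs it in two ways. The printed criterion bounds $W_1$, and it bounds $W_2$ once the local errors are averaged in root mean square.

#### 3.3.3. Theoretical guarantees

Set

$$T_0=\sum_{j=1}^R\sqrt{\lambda_j},\qquad q=1-\frac{1-\sigma}{R}\in(0,1),\qquad B_\infty=\frac{L\epsilon\,T_0}{1-\sigma}.$$

**Proposition 3.2.** *For every $s\ge0$ and $p\in\{1,2\}$,*

$$-B_\infty\,q^{s+1}\ \le\ B_{s,p}-B_\infty\ \le\ 2(L+J)\,T_0\,q^s.$$

*In particular, both criteria converge to $B_\infty$.*

The published guarantee is expressed with the constant

$$K=L\epsilon\Big(C+\frac{R\sqrt{\lambda_R}}{1-\sigma}\Big),\qquad C=\sum_{k=0}^{r}\tau_k,\qquad r=\sum_{j=1}^{R-1}\Big\lceil\frac{\ln\lambda_j-\ln\lambda_R}{|\ln\sigma^2|}\Big\rceil.$$

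The printed formula omits the absolute value. This is a misprint, since the original proof defines $r$ as a number of splits (see also Section 4.2).

**Corollary 3.3.** *For every $s\ge0$,*

$$W_2(Y,\tilde Y^{[s]})\le B_\infty+2L\,T_0\,q^s.$$

*Moreover $B_\infty\le K-L\epsilon\sqrt{\lambda_R}$. In particular,*

$$\limsup_{s\to\infty}W_2(Y,\tilde Y^{[s]})\ \le\ \lim_{s\to\infty}B_{s,1}\ \le\ K.$$

Both results are proved in Appendix A.2.

The last display contains Corollary 3.5 of Monchot et al. (2023), with no added hypothesis. It also contains the inequality $\lim B_s\le K$, which is what their proof of Proposition 3.4 establishes. That proposition is printed as $B_s\to K$, but the true limit $B_\infty$ is strictly smaller whenever $L\epsilon>0$.

## 4. Examples

The following examples show that each of our departures from the printed statements is necessary.

### 4.1. Single ReLU

Equation (35) of Monchot et al. (2023) uses (3) for $W_2$ without the squares. This gives too little weight to an error carried by a small fraction of the components, such as those near the kink of a ReLU.

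**Proposition 4.1.** *Let $f(x)=\max(x,0)$ and $X\sim\mathcal N(0,1)$, and let the $\bar f_i$ be the Taylor linearizations. For every sufficiently small $\sigma$, there is a library $(\sigma,\beta)$ with $\beta$ symmetric such that $W_2(Y,\tilde Y^{[1]})>B_{1,1}$.*

Appendix B shows that, for accurate libraries, the error is at least of order $\sigma^{3/2}$ while the printed criterion is at most $2\sigma^2$.

### 4.2. Identity map

Let $f$ be the identity, so that all local errors vanish. For $X\sim\mathcal N(0,1)$, we get $B_{s,1}=\epsilon\sum_{k\le s}\sigma^k\to\epsilon/(1-\sigma)$, whereas $K=\epsilon+\epsilon/(1-\sigma)$. So $K$ is not the limit.

Now take $X\sim\mathcal N(0,\operatorname{diag}(1,\lambda))$ with $0<\lambda\le\sigma^2$, and split along the coordinate axes. Without the absolute value, $r$ would be negative, $C$ would be an empty sum, and $K$ would tend to $0$ with $\lambda$. However, as $s\to\infty$, the first coordinate of $\tilde Y^{[s]}$ converges in $W_2$ to $\sum_{k\ge0}\sigma^k\beta_k$, where the $\beta_k$ are independent copies of $\beta$. This variable is bounded, so it lies at a positive distance from $\mathcal N(0,1)$, and that distance does not depend on $\lambda$.

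## 5. Limitations

Like the original theorem, our results concern exact moments and a scheme that splits every component at every step. They do not account for the unscented transform, the subspace truncation or the adaptive stopping used in practice. The bounds involve the global Lipschitz constant, which can be large for deep networks. Finally, Proposition 4.1 refutes the printed inequality as a statement about general libraries, which is how it is stated and argued. We do not decide whether it happens to hold for the three libraries tabulated by Monchot et al. (2023).

## 6. Conclusion

The convergence guarantee of WGMprop follows from one telescoping identity and from the triangle inequality through the image of each component's mean. The error due to splitting never exceeds $L\epsilon\sum_j\sqrt{\lambda_j}/(1-\sigma)$, and the remaining error decays geometrically for every Lipschitz network.

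## A. Mathematical proofs

### A.1. Upper bound

*Proof of Proposition 3.1.* In (1), use the same $V$ on both sides and, independently of $V$, couple the laws of $Z$ and $\beta+\sigma Z$ optimally. This shows that a split moves a component by at most $\epsilon\tau$ in $W_2$. By (3), $W_2(\hat X^{[k]},\hat X^{[k+1]})\le\epsilon\tau_k$. Summing over $k$ and applying (2) gives

$$W_p\big(Y,f(\hat X^{[s]})\big)\le L\epsilon\sum_{k<s}\tau_k.$$

The triangle inequality through $\bar f_i(X_i)$ gives $W_p(f(X_i),\tilde Y_i)\le a_i+b_i$. By (3), $W_p(f(\hat X^{[s]}),\tilde Y^{[s]})$ is then at most the second term of (4). Adding the two bounds proves the claim. □

### A.2. Upper bound convergence

*Proof of Proposition 3.2.* Let $T_k$ be the sum of the square roots of the $R$ non-zero eigenvalues of a component of $\hat X^{[k]}$. A split replaces the largest term $\tau_k\ge T_k/R$ by $\sigma\tau_k$, so $T_k-T_{k+1}=(1-\sigma)\tau_k$. Hence, for every $s$,

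$$\sum_{k<s}\tau_k=\frac{T_0-T_s}{1-\sigma}\qquad\text{and}\qquad 0\le T_s\le q^s\,T_0. \tag{5}$$

The first term of (4) therefore lies between $(1-q^{s+1})B_\infty$ and $B_\infty$.

For the second term, put $y_i=f(\mu_i)$. Since $\mathbb E\|X_i-\mu_i\|^2$ is the sum of the eigenvalues, $\|X_i-\mu_i\|_{L^2}\le T_s$. The mean square distance from a random vector to a fixed point depends only on its mean and covariance, so moment matching preserves it. Thus

$$\|\tilde Y_i-y_i\|_{L^2}=\|f(X_i)-y_i\|_{L^2}\le L\,T_s,\qquad \|\bar f_i(X_i)-y_i\|_{L^2}\le J\,T_s.$$

By the triangle inequality through $y_i$, both $a_i$ and $b_i$ are at most $(L+J)T_s$. By (5), the second term of (4) lies between $0$ and $2(L+J)T_0\,q^s$. □

*Proof of Corollary 3.3.* The law of $\tilde Y^{[s]}$ does not depend on the $A_i$. The first bound thus follows from Propositions 3.1 and 3.2 with $p=2$, $A_i=0$ and $J=0$.

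It remains to compare $B_\infty$ with $K$. The $j$-th term of $r$ is the number of multiplications by $\sigma^2$ needed to bring $\lambda_j$ to $\lambda_R$ or below. An eigenvalue at most $\lambda_R$ is never split while another exceeds $\lambda_R$, so the first $r$ splits are exactly these multiplications. Hence $\tau_r=\sqrt{\lambda_R}$ and $T_r\le R\sqrt{\lambda_R}$. By (5) with $s=r$,

$$\frac{T_0}{1-\sigma}=C-\tau_r+\frac{T_r}{1-\sigma}\le C-\sqrt{\lambda_R}+\frac{R\sqrt{\lambda_R}}{1-\sigma}.$$

Multiplying by $L\epsilon$ gives $B_\infty\le K-L\epsilon\sqrt{\lambda_R}$. The last assertion follows because $B_{s,1}\to B_\infty$. □

## B. Details of the single ReLU example

*Proof of Proposition 4.1.* Write $x_+=\max(x,0)$, and let $\varphi$ be the standard normal density. Fix $\sigma\in(0,1)$ and let $G\sim\mathcal N(0,1-\sigma^2)$ be independent of $Z$. Let $\beta^{(n)}$ be $G$ rounded to the nearest point of $\{\pm k/n:1\le k\le n^2\}$. This variable is symmetric, never zero, and tends to $G$ in $L^2$. Since $G+\sigma Z\sim\mathcal N(0,1)$, the library $(\sigma,\beta^{(n)})$ has error $\epsilon_n\le\|\beta^{(n)}-G\|_{L^2}\to0$. After one split, each component is the law of $\sigma(u+Z)$, where $\sigma u\ne0$ is a value of $\beta^{(n)}$.

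**The criterion.** The difference $f(x)-\bar f_i(x)$ equals $x_+$ if $u<0$ and $(-x)_+$ if $u>0$. In both cases,

$$a_i^2=\sigma^2\int_0^\infty x^2\varphi(x+|u|)\,dx\le\tfrac12\,\sigma^2e^{-u^2/2}.$$

Let $\delta$ and $\eta$ be the differences between the means and between the standard deviations of $f(X_i)$ and $\bar f_i(X_i)$. The Gaussian formula of Section 3.3.2 gives $b_i^2=\delta^2+\eta^2$. The triangle inequality in $L^2$ gives $\eta^2\le\operatorname{Var}(f(X_i)-\bar f_i(X_i))=a_i^2-\delta^2$. So $b_i\le a_i$, and

$$B_{1,1}\le(1+\sigma)\epsilon_n+\sqrt2\,\sigma\,\mathbb E\,e^{-(\beta^{(n)})^2/(4\sigma^2)}\ \xrightarrow[n\to\infty]{}\ \sqrt2\,\sigma\,\mathbb E\,e^{-G^2/(4\sigma^2)}=\frac{2\sigma^2}{\sqrt{1+\sigma^2}}<2\sigma^2.$$

**The error.** Let $H_u$ be Gaussian with the mean and variance of $(u+Z)_+$, so that $\tilde Y_i$ has the law of $\sigma H_u$. These two moments are continuous in $u$, and the variance is positive. Hence

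$$c=\min_{|u|\le1}\mathbb E\big[(-H_u)_+^2\big]$$

is a positive absolute constant. Since $Y\ge0$, every coupling satisfies $|Y-\tilde Y^{[1]}|\ge(-\tilde Y^{[1]})_+$. Therefore

$$W_2^2(Y,\tilde Y^{[1]})\ge c\,\sigma^2\,\mathbb P(|\beta^{(n)}|\le\sigma)\ \xrightarrow[n\to\infty]{}\ c\,\sigma^2\,\mathbb P(|G|\le\sigma).$$

Finally, $\mathbb P(|G|\le\sigma)\ge\mathbb P(|Z|\le\sigma)\ge2\sigma\varphi(1)>\sigma/3$. If $\sigma<c/12$, the last limit exceeds $4\sigma^4$. For $n$ large enough, we then have $W_2(Y,\tilde Y^{[1]})>2\sigma^2>B_{1,1}$. □
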